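\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Uscr}{\mathcal U}
\newcommand{\Tscr}{\mathcal T}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }

\title{Projected PI control of stable nonlinear plants\\
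without strong monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the low-gain anti-windup PI controller of Lorenzetti and Weiss,
whose integrator is projected on a compact convex set, for smooth plants
with exponentially stable steady states. Their stability theorem needs a
strongly monotone steady-state map. We prove that it is enough for the
Jacobian of this map to be invertible with positive semidefinite symmetric
part, provided that the integral time exceeds a threshold determined by the
linearizations of the plant. This condition on the Jacobian is necessary
for low-gain exponential stability on all compact convex constraint sets.
The threshold is exact for a step response estimate that holds uniformly
over such sets, including those of lower dimension. For linear plants, and
for plants with at most three inputs, stability or tracking fails below the
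threshold on a suitable disc. The convergence result also covers infeasible
references and compact subsets of the open-loop region of attraction. The
threshold is computed in closed form for an economic dispatch problem.
\end{abstract}

\section{Introduction}\label{sec:1}

Integral action is the usual way to make a plant track constant references.
If the plant is stable, then one hopes to design it from steady-state data
only. For a linear plant, every small integrator gain works when the
eigenvalues of the DC gain lie in the open right half-plane
\citep{Davison,Morari}. This test is inconclusive for eigenvalues on the
imaginary axis, as noted in \citet{Lovelett}. Nonlinear versions rest on
singular perturbation theory. They require a strongly monotone steady-state
map \citep{Desoer} or, more generally, contracting reduced dynamics
\citep{SPa}.

To prevent windup, \citet{LW} confine the integrator state of a
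proportional-integral (PI) controller to a compact convex set $U$, by means
of a projected dynamical system. Their main result, Theorem~4.7, assumes
uniformly exponentially stable steady states and a strongly monotone
steady-state map. For any integral time $\tau_p\ge0$ and all small gains
$k$, it gives local exponential stability and tracking of every feasible
reference, from initial states near the steady states of the plant. Strong
monotonicity excludes skew-symmetric DC gains, as well as the maps of saddle
point type that arise when one input is a price or a Lagrange multiplier.

Our aim is to determine which plants this controller can regulate at low
gain, and with which $\tau_p$. For plants with exponentially stable steady
states we prove the following.
\begin{enumerate}
\item Strong monotonicity can be replaced by the condition that the
steady-state Jacobian is invertible and has positive semidefinite symmetric
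part, if $\tau_p$ exceeds a threshold $\tau_*$. The state then converges
exponentially, also for infeasible references, and from any prescribed
compact subset of the open-loop region of attraction
(Theorem~\ref{thm:main}). Under strong monotonicity $\tau_*=-\infty$, so the
earlier theorem is a special case.
\item If this condition fails, then for some $U$ with nonempty interior and
some feasible reference, no $\tau_p$ gives exponential stability at small
gains (Theorem~\ref{thm:conv}(a)).
\item The threshold is exact for the uniform step response estimate
\eqref{eq:step}, when sets $U$ of all dimensions are allowed. If the plant
is linear or has at most three inputs, then stability or tracking itself
fails below the threshold, for a suitable disc $U$
(Theorem~\ref{thm:conv}(b),(c)).
\end{enumerate}
The reduced model, which does not involve $\tau_p$, may now have undamped
oscillations, so the usual singular perturbation theorems do not apply.
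Stability is decided at the next order in $k$, where the lag of the plant
can excite these oscillations and the proportional term damps them.

Closest to our setting, besides \citet{LW}, are two works on projected
integral control. \citet{SPb} treats discrete-time plants and describes the
steady state for infeasible references by a variational inequality, a
viewpoint that we adopt. He assumes strong monotonicity in a weighted inner
product. \citet{Vanspranghe} need no bound on the gain and allow
infinite-dimensional plants, but they assume incremental passivity and a
strictly monotone steady-state map. The damping effect of proportional
action is known in optimization, where it corresponds to augmenting the
Lagrangian, see \citet{Centorrino}. The idea that a regularization must
outweigh a lag appears in \citet{AM}, who give a sharp damping condition for
second order equations driven by cocoercive operators, Yosida approximations
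among them. Our threshold is motivated by the fact that contraction
semigroups act isometrically on their limit sets \citep{DS}. We are not
aware of an earlier threshold of this kind for a general stable plant with a
projected integrator.

Sect.~\ref{sec:2} collects preliminaries and Sect.~\ref{sec:3} describes the
closed-loop system. The results are stated in Sect.~\ref{sec:4} and
illustrated in Sect.~\ref{sec:5}. The two theorems are proved in the
appendices.

\section{Background on projections and monotone maps}\label{sec:2}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\Ball_\delta$
for the closed ball of radius $\delta$ around $0$, and
$\Re D=\frac12(D+D^\top)$ for a real square matrix $D$. Convex sets are
nonempty, but may have empty interior. For a closed convex $U\subset\R^p$,
$P_U$ is the projection on $U$. The normal cone at $u\in U$ is
$N_U(u)=\{q\mid\ip{q}{\xi-u}\le0\ \ \forall\,\xi\in U\}$, and $\Pi_U(u,e)$
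is the projection of $e$ on the tangent cone of $U$ at $u$.

Moreau's decomposition, see \citet[Ch.~A]{HUL}, says that
\begin{equation}\label{eq:moreau}
 v=\Pi_U(u,e)\quad\Longrightarrow\quad e-v\in N_U(u),\qquad
 \ip{e}{v}=|v|^2,\qquad |v|\le|e|.
\end{equation}
Moreover, $\Pi_U(u,ke)=k\Pi_U(u,e)$ for $k>0$, and the conditions
$\Pi_U(u,e)=0$, $e\in N_U(u)$ and $P_U(u+e)=u$ are equivalent.

For an open set $\Uscr\subset\R^p$ and $H\in C^1(\Uscr;\R^p)$, we put
\[
 D(u)=H'(u),\qquad Z(u)=\ker\Re D(u),\qquad
 Q(u_1,u_2)=\ip{H(u_1)-H(u_2)}{u_1-u_2}.
\]

\begin{lemma}\label{lem:seg}
Let $\Re D\ge0$ on $\Uscr$ and let the segment $[u_1,u_2]$ lie in $\Uscr$.
Then $Q(u_1,u_2)\ge0$. If $Q(u_1,u_2)=0$, then $Q(\cdot,u_2)$ vanishes on
the segment, $\nabla Q(u_1,u_2)=0$, and
\[
 u_1-u_2\in Z(u_2),\qquad H(u_1)-H(u_2)=D(u_2)(u_1-u_2).
\]
\end{lemma}

\begin{proof}
With $\xi=u_1-u_2$ we have
$Q(u_1,u_2)=\int_0^1\ip{D(u_2+\theta\xi)\xi}{\xi}\dd\theta\ge0$. If this is
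zero, then the integrand vanishes identically. This gives the first claim
and $\xi\in Z(u_2)$. Nearby segments also lie in $\Uscr$, so $(u_1,u_2)$ is
a local minimum of $Q$ and the gradient is zero there. Its $u_2$ component
gives $H(u_1)-H(u_2)=-D(u_2)^\top\xi=D(u_2)\xi$.
\end{proof}

\section{Problem formulation}\label{sec:3}

Let $\Uscr\subset\R^p$ be open. The plant is
\begin{equation}\label{eq:plant}
 \dot x=f(x,u),\qquad y=g(x),\qquad
 f\in C^2(\R^n\times\Uscr;\R^n),\quad g\in C^1(\R^n;\R^p).
\end{equation}
The static precompensator $\mathcal N$ of \citet{LW}, if one is used, is
regarded as part of $f$. Given a compact convex $U\subset\Uscr$ and a
constant reference $r\in\R^p$, the closed-loop system is
\begin{equation}\label{eq:cl}
 \dot x=f(x,u),\qquad \dot u_I=\Pi_U(u_I,ke),\qquad
 u=u_I+\tau_pke,\qquad e=r-g(x),
\end{equation}
with $k>0$ and $\tau_p\ge0$. Its initial state is $(x_0,u_0)$, with
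$u_0\in U$. We use the following well-posedness result.

\begin{proposition}[{\citealp[Prop.~3.1]{LW}}]\label{prop:wp}
If $u_0\in U$ and $u(0)\in\Uscr$, then \eqref{eq:cl} has a unique locally
absolutely continuous solution on a maximal interval, with $u_I(t)\in U$. If
this interval is bounded, then $x$ is unbounded or $u$ comes arbitrarily
close to $\partial\Uscr$.
\end{proposition}

\section{Closed-loop stability analysis}\label{sec:4}

\begin{mdframed}
\begin{assum}\label{as:1}
There is $X\in C^1(\Uscr;\R^n)$ such that, for every $u\in\Uscr$,
$f(X(u),u)=0$ and $A(u)=\partial_xf(X(u),u)$ is Hurwitz.
\end{assum}
\end{mdframed}

\textbf{Notation.} The steady-state map is $H=g\circ X$, and $D,Z,Q$ are as
in Sect.~\ref{sec:2}. The feasible references are those in $H(U)$. Put
$B(u)=\partial_uf(X(u),u)$ and $C(u)=g'(X(u))$, so that $X'=-A^{-1}B$. The
linearized plant has the transfer function
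\[
 \mathcal P_u(\lambda)=C(u)(\lambda I-A(u))^{-1}B(u)
 =D(u)-\lambda M(u)+O(\lambda^2),\qquad M=CA^{-2}B.
\]
We call $M$ the \emph{lag matrix}. The \emph{open-loop region of attraction}
$\mathcal A$ consists of the $(x_0,u_0)\in\R^n\times\Uscr$ for which the
solution of $\dot x=f(x,u_0)$, $x(0)=x_0$, exists for all $t\ge0$ and tends
to $X(u_0)$. A closed-loop solution \emph{starts at rest} if $x_0=X(u_0)$.

\begin{mdframed}
\begin{assum}\label{as:2}
For every $u\in\Uscr$, the matrix $D(u)$ is invertible and $\Re D(u)\ge0$.
\end{assum}
\end{mdframed}

By Lemma~\ref{lem:seg}, $H$ is then injective on convex subsets of $\Uscr$.
The next definition describes the undamped oscillations of the reduced model
$u'=\Pi_U(u,r-H(u))$ around an equilibrium $\bar u$. Here $a$ is the
amplitude, $a=0$ stands for infinitesimal oscillations, and the subspace $E$
accounts for sliding along a flat part of $U$.

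\begin{definition}\label{def:neutral}
Let Assumptions \ref{as:1} and \ref{as:2} hold and let $K\subset\Uscr$ be
compact and convex. A \emph{neutral motion in $K$} consists of $\bar u\in K$,
$a\ge0$, a subspace $E\subset Z(\bar u)$ and a function
$\zeta:[0,\infty)\to E$ such that, for all $s\ge0$,
\[
 \zeta'(s)=-P_ED(\bar u)\zeta(s),\quad |\zeta(s)|=1,\quad
 \bar u+a\zeta(s)\in K,\quad Q(\bar u+a\zeta(s),\bar u)=0.
\]
With $\av\varphi=\lim_{T\to\infty}\frac1T\int_0^T\varphi$, its \emph{lag} is
\begin{equation}\label{eq:lag}
 \frac{\av\ip{M(\bar u+a\zeta)\zeta'}{\zeta}}{\av|D(\bar u)\zeta|^2}.
\end{equation}
The \emph{threshold} $\tau_*(K)$ is the supremum of the lags of all neutral
motions in $K$, with $\sup\emptyset=-\infty$.
\end{definition}

The map $P_ED(\bar u)$ is skew-symmetric on $E$. Hence $\zeta$ is a
trigonometric polynomial and the averages exist.

\begin{proposition}\label{prop:tau}
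In the setting of Definition \ref{def:neutral}, the following holds.
\begin{enumerate}
\item[(a)] If $\Re D>0$ on $K$, then $\tau_*(K)=-\infty$. Otherwise
$0\le\tau_*(K)\le\max_{u\in K}\|D(u)^{-1}M(u)\|$.
\item[(b)] If $a=0$ and $E$ has the orthonormal basis $b_1,b_2$, then the
lag is
\begin{equation}\label{eq:plane}
 \frac{\ip{Db_1}{b_2}\big(\ip{Mb_1}{b_2}-\ip{Mb_2}{b_1}\big)}
 {|Db_1|^2+|Db_2|^2},\qquad D=D(\bar u),\quad M=M(\bar u).
\end{equation}
\item[(c)] If the plant is linear and $Z\neq\{0\}$, then $\tau_*(K)$ is the
largest of $0$ and the numbers \eqref{eq:plane}, taken over the orthonormal
pairs $b_1,b_2\in Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\Re D>0$ on $K$, there are no neutral motions. Otherwise a line in
some $Z(\bar u)$ carries a constant one, with $a=0$ and lag $0$. For any
neutral motion and $u=\bar u+a\zeta(s)$, Lemma~\ref{lem:seg}, used for both
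orders of the points, gives $D(u)^\top\zeta=-D(u)\zeta=-D(\bar u)\zeta$.
Since $|\zeta'|\le|D(\bar u)\zeta|$,
\[
 \ip{M(u)\zeta'}{\zeta}=\ip{D(u)^{-1}M(u)\zeta'}{D(u)^\top\zeta}
 \le\|D(u)^{-1}M(u)\|\,|D(\bar u)\zeta|^2.
\]

(b) Up to a phase, $\zeta=b_1\cos\omega s+b_2\sin\omega s$ with
$\omega=-\ip{Db_1}{b_2}$. If $\omega\ne0$, substitute this in
\eqref{eq:lag}. If $\omega=0$, both expressions vanish.

(c) Split $\zeta$ into a constant and harmonics of distinct positive
frequencies. Each harmonic rotates in a plane that is invariant under
$P_ED$, so it is a multiple of a motion as in (b). Since $D$ and $M$ are
constant, the cross terms in both averages in \eqref{eq:lag} vanish. Thus
the lag is a weighted mean of $0$ and of numbers \eqref{eq:plane}.
\end{proof}

We now state our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Let $K\subset\Uscr$ be
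compact and convex, let $\Sigma\subset\mathcal A$ be compact, let
$R\ge\max_K|H|$, and let $\tau_p\ge0$ satisfy $\tau_p>\tau_*(K)$. Then there
are $\kappa,c,L>0$ such that the following holds for all $k\in(0,\kappa]$,
all compact convex $U\subset K$ and all $r\in\Ball_R$.
\begin{enumerate}
\item[(a)] The system \eqref{eq:cl} has a locally exponentially stable
equilibrium $(\bar x,\bar u_I)$. If $(x_0,u_0)\in\Sigma$ and $u_0\in U$,
then the solution exists for all $t\ge0$ and
\begin{equation}\label{eq:exp}
 |(x(t)-\bar x,\,u_I(t)-\bar u_I)|\le
 L\ee^{-ck^2t}\,|(x_0-\bar x,\,u_0-\bar u_I)|.
\end{equation}
\item[(b)] If $r=H(u_r)$ with $u_r\in U$, then
$(\bar x,\bar u_I)=(X(u_r),u_r)$, so that $y(t)\to r$ exponentially along
these solutions. Moreover, every solution that starts at rest satisfies
\begin{equation}\label{eq:step}
 |u_I(t)-u_r|\le(1+Lk)\,\ee^{-ck^2t}\,|u_0-u_r|\qquad\forall\,t\ge0.
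\end{equation}
\item[(c)] The steady-state error $\bar e=r-g(\bar x)$ belongs to
$N_U(\bar u_I)$. It satisfies $|\bar e|\le|r-H(u^*)|$ for every solution
$u^*\in U$ of the variational inequality $r-H(u^*)\in N_U(u^*)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:A}.

\begin{remark}
The assumptions of \citet[Theorem~4.7]{LW} imply Assumption~\ref{as:1} and
$\Re D\ge\mu I>0$. They also imply that the set
$\{u_0\in U,\ |x_0-X(u_0)|\le\varepsilon_0\}$ considered there lies in
$\mathcal A$. Taking this set as $\Sigma$, and $K=U$, we recover that
theorem for every $\tau_p\ge0$. Under our weaker assumptions,
Proposition~\ref{prop:tau}(a) gives the simple tuning rule
$\tau_p>\max_U\|\mathcal P_u(0)^{-1}\mathcal P_u'(0)\|$.
\end{remark}

The second theorem shows that the hypotheses of the first are needed.

\begin{theorem}\label{thm:conv}
Let Assumption \ref{as:1} hold.
\begin{enumerate}
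\item[(a)] Suppose that Assumption \ref{as:2} fails. Then there are a
compact convex $U\subset\Uscr$ with nonempty interior and $u_r\in U$ such
that, for $r=H(u_r)$, every $\tau_p\ge0$ and all sufficiently small $k$, the
equilibrium $(X(u_r),u_r)$ is not locally exponentially stable.
\item[(b)] Let Assumption \ref{as:2} hold, let $\tau_p\ge0$, and let
$K,K'\subset\Uscr$ be compact and convex, with $K\subset\inte K'$. Suppose
that there are $\kappa,c,L>0$ such that \eqref{eq:step} holds for all
$k\in(0,\kappa]$, all compact convex $U\subset K'$ and all $u_0,u_r\in U$.
Then $\tau_p>\tau_*(K)$.
\item[(c)] Let Assumption \ref{as:2} hold, let $K\subset\Uscr$ be compact
and convex, and let $0\le\tau_p<\tau_*(K)$. Suppose that the plant is linear
or that $p\le3$. Then there is a two-dimensional disc $U\subset\Uscr$, with
center $u_r$, such that for $r=H(u_r)$ and all sufficiently small $k$,
either $(X(u_r),u_r)$ is unstable or some solution starting at rest does not
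converge to it.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:B}. Together with
Proposition~\ref{prop:tau}(a), the two theorems give the following
characterization.

\begin{corollary}
Let Assumption \ref{as:1} hold. Then Assumption \ref{as:2} is equivalent to
the following property: for every compact convex $U\subset\Uscr$ with
nonempty interior there are $\tau_p\ge0$ and $\kappa>0$ such that
$(X(u_r),u_r)$ is locally exponentially stable for all $k\in(0,\kappa]$ and
$u_r\in U$, with $r=H(u_r)$. If it holds and $\tau_p\ge0$ is given, then the
conclusions of Theorem \ref{thm:main} hold for all $K$ if and only if
$\tau_p>\tau_*(K)$ for all $K$.
\end{corollary}

\begin{remark}
Without invertibility, even Lyapunov stability can be lost, and even for a
polynomial plant with $Q(u_1,u_2)>0$ whenever $u_1\ne u_2$. Let $J$ be the
rotation of $\R^2$ by $\pi/2$, write $u=(w,\omega)\in\R^2\times\R$, and put
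$H(u)=(\omega Jw+|w|^2w,\ \omega)$. For $\xi=(\xi_w,\xi_\omega)$ we have
$\ip{D\xi}{\xi}\ge\frac12(|w|^2|\xi_w|^2+\xi_\omega^2)$, which gives the
stated property of $Q$. Consider the plant
\[
 \dot x_1=u-x_1,\qquad\dot x_2=x_1-x_2,\qquad
 y=H(x_2)-\diag(J,0)(x_1-x_2),
\]
with $U=\Ball_1$ and $u_r=(0,\omega)$. The roots of
$\lambda(1+\lambda)^2+ik(1+\tau_p\lambda)(\omega-\lambda)=0$ are eigenvalues
of the linearized closed loop. One of them has real part
$k^2\omega/(1+k^2)+O(\omega^2)$ as $\omega\to0$. So for every $k>0$ and
$\tau_p\ge0$, some feasible reference gives an unstable equilibrium.
\end{remark}

\section{Economic dispatch with lagging generators}\label{sec:5}

\subsection{Description of the model}

Consider $p-1\ge1$ generators, with powers $x_1,\dots,x_{p-1}$ and costs
$c_i\in C^2(\R)$, and a price $x_p$. Each variable follows its set point
with a time constant $T_i>0$:
\[
 T_i\dot x_i=u_i-x_i\quad(i\le p),\qquad
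 y_i=c_i'(x_i)-x_p\quad(i<p),\qquad y_p=x_1+\dots+x_{p-1}.
\]
For $r=(0,\dots,0,P_{\rm d})$, the equation $y=r$ is the Lagrange condition
for supplying the demand $P_{\rm d}$ at least cost. Capacity and price
limits define a box $U$. We assume that $c_1$ is affine and that $c_i''>0$
for $1<i<p$.

\subsection{Computation of the threshold}

Assumption~\ref{as:1} holds with $X(u)=u$, and $\mathcal A=\R^p\times\R^p$.
With $\mathbf 1$ the vector of ones,
\[
 D=\begin{bmatrix}\diag(c_i'')&-\mathbf 1\\ \mathbf 1^\top&0\end{bmatrix},
 \qquad M=D\diag(T_i).
\]
The last diagonal entry of $D$ is zero, so $H$ is not strongly monotone, for
any costs. Precompensating by $H^{-1}$ would require a central knowledge of
the costs. On the other hand, $\Re D\ge0$, and $Z$ is spanned by the first
and the last unit vectors, $b_1$ and $b_2$. The vectors $Db_1=b_2$ and
$Db_2=-(\mathbf 1,0)$ are independent and $\ker D\subset Z$, so
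Assumption~\ref{as:2} holds.

The restrictions of $D$ and $M$ to $Z$ are constant. Hence every nonconstant
neutral motion has the lag \eqref{eq:plane}, and
\[
 \tau_*(K)=\frac{T_1+T_p}{p}\qquad\text{for every }K.
\]
For any larger $\tau_p$ and small $k$, Theorem~\ref{thm:main} gives
exponential convergence from any prescribed bounded set of initial states,
whether or not limits are active at the equilibrium. If $c_1''>0$ as well,
then $\dim Z=1$ and $\tau_*(K)=0$.

For $p=2$ and affine $c_1$ the threshold can be checked by hand. At an
interior equilibrium, the characteristic equation is
$\lambda^2(1+T_1\lambda)(1+T_2\lambda)+k^2(1+\tau_p\lambda)^2=0$, and its
slow roots are
\[
 \lambda=\pm ik-k^2\Big(\tau_p-\frac{T_1+T_2}{2}\Big)+O(k^3).
\]
This also shows that the order $k^2$ of the rate in \eqref{eq:exp} cannot be
improved in general.

\section{Conclusions}

For plants with exponentially stable steady states, low-gain projected PI
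control can be tuned to give exponential stability on every compact convex
set exactly when the steady-state Jacobian is invertible with positive
semidefinite symmetric part. The integral time needed for the uniform
estimate \eqref{eq:step} is given by the threshold $\tau_*$. The necessity
statements concern the family of all constraint sets, and one particular $U$
may need less. We have not decided whether plain convergence holds at
$\tau_p=\tau_*$, nor whether it must fail below $\tau_*$ for nonlinear
plants with four or more inputs.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:A}

We write $\tau=\tau_p$. The letter $L$ and the symbol $O(\cdot)$ stand for
constants that do not depend on $k$, $U$, $r$ or the solution, while $L_T$
may also depend on a time $T$. The gain $k$ is assumed to be small enough,
and differential relations hold almost everywhere. Steps 1--4 use only
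Assumption~\ref{as:1}.

\step{Step 1: The fast variable.}
Fix $\delta>0$ with $K_1=K+\Ball_\delta\subset\Uscr$. Put
\[
 z=x-X(u),\qquad v=\Pi_U(u_I,e),\qquad
 e_{\max}=R+\max\{|g(X(\xi)+z)|\mid\xi\in K_1,\ |z|\le1\}.
\]
While $u\in K_1$ and $|z|\le1$, we have $|v|\le|e|\le e_{\max}$,
$f(x,u)=A(u)z+O(|z|^2)$ and
$\dot u=kv-\tau kg'(x)f(x,u)=kv+O(k|z|)$. Thus
\begin{equation}\label{eq:z}
 \dot z=A(u)z-kX'(u)v+O(|z|^2+k|z|).
\end{equation}
As is customary \citep[Ch.~9 and 11]{Khalil}, we take
$W=\ip{\Lambda(u)z}{z}$, where $\Lambda>0$ is the solution, of class $C^1$,
of $A^\top\Lambda+\Lambda A=-3I$. Then
$\dot W\le-3|z|^2+L(|z|^3+k|z|^2+k|z||v|)$. Hence there are $\rho\in(0,1]$
and $\gamma>0$ such that
\begin{equation}\label{eq:W}
 \dot W\le-|z|^2+\gamma k^2|v|^2\qquad\text{while }u\in K_1,\ |z|\le\rho.
\end{equation}
Choose $W_0>0$ such that $u\in K_1$ and $W\le W_0$ imply $|z|<\rho$, and let
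\[
 \Tscr=\{(x,u_I)\mid u_I\in U,\ u\in K_1,\ W\le W_0\}.
\]
On this compact set, $|u-u_I|\le\tau ke_{\max}\le\delta/2$, and $\dot W<0$
where $W\ge W_0/2$. By Proposition~\ref{prop:wp}, solutions starting in
$\Tscr$ exist and remain in $\Tscr$ for all $t\ge0$.

For the frozen system $\dot x=f(x,u_0)$ with $u_0\in K$, the open set
$\{W<W_0/2\}$ is forward invariant, by \eqref{eq:W} with $k=0$. Each
trajectory from $\Sigma\cap(\R^n\times K)$ enters it. By compactness and
continuous dependence, all of them are in it at a common time $t_1$, and
they stay in a compact set until then. As long as the closed-loop state $x$
is within distance $1$ of the frozen trajectory on $[0,t_1]$, we have
$|u-u_0|\le Lk$. Gronwall's inequality then shows that this distance is
$O(k)$ on all of $[0,t_1]$. Thus the closed-loop solutions from $\Sigma$ are
in $\Tscr$ at time $t_1$. Before that, $u\in K_1$ and $x$ stays in a fixed
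compact set.

\step{Step 2: The equilibrium.}
The map $(\xi,e)\mapsto(P_U(\xi+e),\,r-H(\xi+\tau ke))$ sends
$U\times\Ball_{e_{\max}}$ continuously into itself. By Brouwer's theorem it
has a fixed point $(\bar u_I,\bar e)$. If $r=H(u_r)$ with $u_r\in U$, we
select the fixed point $(u_r,0)$. With $\bar u=\bar u_I+\tau k\bar e$ and
$\bar x=X(\bar u)$, we have $\bar e=r-g(\bar x)\in N_U(\bar u_I)$. So
$(\bar x,\bar u_I)\in\Tscr$ is an equilibrium.

\step{Step 3: Energy estimates in $\Tscr$.}
From now on, a prime on a signal denotes the derivative with respect to the
slow time $s=kt$. Put
\begin{gather*}
 \eta=u_I-\bar u_I,\qquad \tilde e=e-\bar e,\qquad
 \tilde u=u-\bar u=\eta+\tau k\tilde e,\qquad w=g(x)-H(u),\\
 q=e-v\in N_U(u_I),\qquad \psi=-\ip{\bar e}{\eta}\ge0,\qquad
 d=|(x-\bar x,\eta)|.
\end{gather*}
Then $\eta'=v$, $\ip{q}{\eta}\ge0$, $|w|\le L|z|$ and
$\tilde e=-(H(u)-H(\bar u))-w$. It follows that
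\begin{equation}\label{eq:equiv}
 |\tilde e|+|\tilde u|+d\le L(|\eta|+|z|),\qquad |z|\le Ld,
\end{equation}
where the second bound uses $|\tilde e|\le L|x-\bar x|$. We abbreviate
$Q=Q(u,\bar u)$. From $v=\tilde e+\bar e-q$ and
$\eta=\tilde u-\tau k\tilde e$ we get the identity
\begin{equation}\label{eq:energy}
 \tfrac12(|\eta|^2)'=-Q-\psi-\ip{q}{\eta}+kF,\qquad
 F=-\ip{w/k}{\tilde u}-\tau|\tilde e|^2.
\end{equation}
If $\bar e\ne0$, then $v$ need not be small near the equilibrium. We control
it by means of $\psi$, as in the energy estimates for subgradient flows
\citep{Brezis}. By \eqref{eq:moreau},
\begin{equation}\label{eq:psi}
 \psi'=-|v|^2+\ip{\tilde e}{v}\le-\tfrac12|v|^2+\tfrac12|\tilde e|^2.
\end{equation}
Let $V=\frac12|\eta|^2+W+2\gamma k\psi$. Adding \eqref{eq:W},
\eqref{eq:energy} and \eqref{eq:psi} with these weights gives
\[
 V'\le-Q-\psi-|z|^2/k+L|z|(|\eta|+|z|)+\gamma k|\tilde e|^2.
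\]
By \eqref{eq:equiv} and Young's inequality, there is a constant $L_1$ such
that
\begin{equation}\label{eq:V}
 V'\le-Q-\psi-\frac{|z|^2}{2k}+L_1kV.
\end{equation}
If $r=H(u_r)$ with $u_r\in U$ and the solution starts at rest, then
$|e(0)|\le L|\eta(0)|$ and $z(0)=X(u_0)-X(u_0+\tau ke(0))$. So the solution
starts in $\Tscr$, and
\begin{equation}\label{eq:rest}
 \psi\equiv0,\qquad W(0)\le Lk^2|\eta(0)|^2.
\end{equation}

\step{Step 4: The limit of $F$.}
The following lemma explains how the lag matrix enters. The index $j$ refers
to the $j$th solution of a sequence.

\begin{lemma}\label{lem:limit}
Consider solutions in $\Tscr$ for data $k_j\to0$, $U_j$, $r_j$, with
$\bar u_j\to\bar u$, and numbers $a_j>0$ with $a_j\to a<\infty$. Suppose
that on a compact interval of slow time, $\eta_j/a_j\to\zeta$ and
$z_j/a_j\to0$ uniformly, while $v_j/a_j$ and $z_j/(k_ja_j)$ are bounded in
$L^2$. Put $h=\int_0^1D(\bar u+\theta a\zeta)\zeta\dd\theta$. Then
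$\tilde e_j/a_j\to-h$ and $Q_j/a_j^2\to\ip{h}{\zeta}$ uniformly, and weakly
in $L^2$ we have
\[
 v_j/a_j\rightharpoonup\zeta',\qquad
 F_j/a_j^2\rightharpoonup\ip{M(\bar u+a\zeta)\zeta'}{\zeta}-\tau|h|^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:equiv}, $\tilde u_j/a_j\to\zeta$ and $u_j\to\bar u+a\zeta$
uniformly. This gives the two uniform limits. The weak limit of $v_j/a_j$
follows from $v_j=\eta_j'$. With $\hat z_j=z_j/(k_ja_j)$, equation
\eqref{eq:z} reads
\[
 (z_j/a_j)'=A(u_j)\hat z_j-X'(u_j)v_j/a_j+O\big((|z_j|+k_j)|\hat z_j|\big).
\]
The left side tends to $0$ as a distribution, and the last term tends to $0$
in $L^2$. So every weak limit point of $\hat z_j$ equals $A^{-1}X'\zeta'$,
with the matrices evaluated at $\bar u+a\zeta$. Since
$w_j=\int_0^1g'(X(u_j)+\theta z_j)z_j\dd\theta$, we obtain
$w_j/(k_ja_j)\rightharpoonup CA^{-1}X'\zeta'=-M\zeta'$. The claim on $F_j$
follows.
\end{proof}

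\step{Step 5: Solutions that decay too slowly.}
Now let Assumption~\ref{as:2} hold, so that $Q\ge0$, and let
$\tau>\tau_*(K)$. We claim that there are $S,\kappa>0$ such that, for all
$k\le\kappa$, $U$ and $r$, every solution starting in $\Tscr$ satisfies
\begin{equation}\label{eq:claim}
 V(s)\le\ee^{-k}V(0)\qquad\text{for some }s\in[0,S].
\end{equation}
Suppose not. Then there are $k_j\le1/j$, $U_j$, $r_j$ and solutions such
that, using also \eqref{eq:V},
\begin{equation}\label{eq:sandwich}
 \ee^{-k_j}V_j(0)<V_j(s)\le\ee^{L_1k_js}V_j(0)\qquad\forall\,s\in[0,j].
\end{equation}
The numbers $a_j=\sqrt{2V_j(0)}$ are positive and bounded. Passing to a
subsequence, we may assume that $a_j\to a$ and $\bar u_j\to\bar u\in K$. We
write $D=D(\bar u)$.

Fix $T>1$ and let $j\ge T$. Integrating \eqref{eq:V} and using
\eqref{eq:sandwich} gives
\begin{equation}\label{eq:diss}
 \int_0^T\Big(Q_j+\psi_j+\frac{|z_j|^2}{2k_j}\Big)\dd s\le L_Tk_ja_j^2.
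\end{equation}
In particular, $\psi_j+W_j/k_j\le Lk_ja_j^2$ at some time in $[0,1]$. We
integrate \eqref{eq:psi} and then \eqref{eq:W} from that time, noting that
$|\tilde e_j|\le L_Ta_j$ by \eqref{eq:equiv} and \eqref{eq:sandwich}. This
yields
\[
 \int_1^T|v_j|^2\dd s\le L_Ta_j^2,\qquad
 \max_{[1,T]}\psi_j\le L_Ta_j^2,\qquad
 \max_{[1,T]}W_j\le L_Tk_ja_j^2.
\]
Therefore $z_j/a_j\to0$ and, by \eqref{eq:sandwich}, $|\eta_j|/a_j\to1$,
uniformly on $[1,T]$. By the Arzel\`a--Ascoli theorem and a diagonal
argument, a subsequence of $\eta_j/a_j$ converges locally uniformly on
$[1,\infty)$ to some $\zeta$, with $|\zeta|=1$ and $\bar u+a\zeta\in K$.

Lemma~\ref{lem:limit} applies on each $[1,T]$, and \eqref{eq:diss} gives
$\ip{h}{\zeta}=0$. If $a=0$, this means that $\ip{D\zeta}{\zeta}=0$. If
$a>0$, it means that $Q(\bar u+a\zeta,\bar u)=0$, and we use
Lemma~\ref{lem:seg}. In both cases
\begin{equation}\label{eq:neutral}
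 \zeta\in Z(\bar u),\qquad h=D\zeta,\qquad Q(\bar u+a\zeta,\bar u)=0.
\end{equation}

Next, $(q_j-\bar e_j)/a_j=(\tilde e_j-v_j)/a_j$ converges weakly to
$\nu=-D\zeta-\zeta'$. Since $q_j(s)$ is a normal vector at $u_{I,j}(s)$,
\[
 \ip{q_j(s)-\bar e_j}{\eta_j(\sigma)-\eta_j(s)}
 \le\psi_j(\sigma)-\psi_j(s)\le\psi_j(\sigma).
\]
Divide by $a_j^2$, integrate over any rectangle in the $(s,\sigma)$ plane,
and use \eqref{eq:diss}. In the limit we get
$\ip{\nu(s)}{\zeta(\sigma)-\zeta(s)}\le0$ almost everywhere. Also
$\ip{\nu}{\zeta}=0$, because $|\zeta|=1$ and $\zeta\in Z(\bar u)$. As
$\zeta$ is continuous, for almost every $s$ we have
\begin{equation}\label{eq:nu}
 \ip{\nu(s)}{\zeta(\sigma)}\le0=\ip{\nu(s)}{\zeta(s)}
 \qquad\forall\,\sigma\ge1.
\end{equation}
Differentiating at the maximum $\sigma=s$ gives $\ip{\nu}{\zeta'}=0$. Thus
$|\zeta'|^2+|\nu|^2=|D\zeta|^2$, so $\zeta'$ and $\nu$ are bounded. Put
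\begin{equation}\label{eq:Phi}
 \Phi_\tau[\zeta]=\ip{M(\bar u+a\zeta)\zeta'}{\zeta}-\tau|D\zeta|^2.
\end{equation}

By \eqref{eq:diss} on $[0,T+1]$, there is $\beta_j\in[T,T+1]$ at which
$V_j-\frac12|\eta_j|^2\le L_Tk_j^2a_j^2$. From \eqref{eq:energy} and
\eqref{eq:sandwich},
\[
 k_j\int_1^{\beta_j}F_j\dd s\ge\tfrac12|\eta_j(\beta_j)|^2-V_j(1)
 \ge\tfrac12\big(\ee^{-k_j}-\ee^{L_1k_j}\big)a_j^2-L_Tk_j^2a_j^2.
\]
Divide by $k_ja_j^2$ and take a subsequence with $\beta_j\to\beta$.
Lemma~\ref{lem:limit} gives $\int_1^\beta\Phi_\tau[\zeta]\ge-(1+L_1)/2$,
with $\beta\in[T,T+1]$. This bound does not depend on $T$, and
$\Phi_\tau[\zeta]$ is bounded. Hence
\begin{equation}\label{eq:below}
 \inf_{T\ge1}\int_1^T\Phi_\tau[\zeta]\dd s>-\infty.
\end{equation}

\step{Step 6: Extraction of a neutral motion.}
Choose $\tau_1\in(\tau_*(K),\tau)$. Since $D$ is invertible and $|\zeta|=1$,
\eqref{eq:below} shows that $\int_1^T\Phi_{\tau_1}[\zeta]\to\infty$ as
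$T\to\infty$. As in the rising sun lemma, let $s_l$ be a point where this
function of $T$ attains its minimum over $[l,\infty)$. Along a subsequence,
$\zeta(s_l+\cdot)$ converges locally uniformly on $[0,\infty)$ to some
$\zeta_\infty$, while $\zeta'(s_l+\cdot)$ and $\nu(s_l+\cdot)$ converge
weakly in $L^2_{\rm loc}$ to $\zeta_\infty'$ and
$\nu_\infty=-D\zeta_\infty-\zeta_\infty'$. Since \eqref{eq:Phi} is affine in
$\zeta'$, the choice of $s_l$ implies
\begin{equation}\label{eq:pos}
 \int_0^T\Phi_{\tau_1}[\zeta_\infty]\dd s\ge0\qquad\forall\,T\ge0.
\end{equation}

Let $\ell\ge0$. As $D$ is skew-symmetric as a bilinear form on $Z(\bar u)$,
\eqref{eq:nu} gives
\[
 \frac{\mathrm d}{\mathrm ds}\ip{\zeta(s+\ell)}{\zeta(s)}
 =|\ip{\nu(s+\ell)}{\zeta(s)}|+|\ip{\nu(s)}{\zeta(s+\ell)}|.
\]
The differentiated function takes values in $[-1,1]$. Integrating over
$s\ge1$ and $\ell\in[0,T]$, we see that $|\ip{\nu(s)}{\zeta(\sigma)}|$ has
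integral at most $2T$ over the strip $\{s,\sigma\ge1,\ |s-\sigma|\le T\}$.
Its integral over $[s_l,s_l+T]^2$ therefore tends to $0$. Hence
$\ip{\nu_\infty(s)}{\zeta_\infty(\sigma)}=0$ for almost every $s$ and all
$\sigma\ge0$.

Let $E\subset Z(\bar u)$ be the span of the values of $\zeta_\infty$. Then
$\nu_\infty\perp E$ and $\zeta_\infty'\in E$, so
$\zeta_\infty'=-P_ED\zeta_\infty$. The properties \eqref{eq:neutral},
$|\zeta|=1$ and $\bar u+a\zeta\in K$ pass to the limit. Thus $\zeta_\infty$
is a neutral motion in $K$. By \eqref{eq:pos} its lag is at least
$\tau_1>\tau_*(K)$. This contradiction proves \eqref{eq:claim}.

\step{Step 7: Stability of the closed-loop system.}
Iterating \eqref{eq:claim} gives times $0=s_0\le s_1\le\dots$ with
$s_{l+1}-s_l\le S$ and $V(s_l)\le\ee^{-kl}V(0)$. They tend to infinity,
unless $V$ vanishes at their limit, in which case it stays zero by
\eqref{eq:V}. For $s\in[s_l,s_{l+1}]$ we have $l\ge s/S-1$, and \eqref{eq:V}
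gives $V(s)\le\ee^{L_1kS}V(s_l)$. In the original time, with $c=1/(2S)$,
every solution starting in $\Tscr$ thus satisfies
\begin{equation}\label{eq:decay}
 V(t)\le(1+Lk)\,\ee^{-2ck^2t}\,V(0).
\end{equation}
Together with \eqref{eq:rest}, this proves \eqref{eq:step}.

Consider a solution starting in $\Sigma$ or in $\Tscr$. On $[0,t_1+1]$ the
pair $(x,u)$ stays in a fixed compact subset of $\R^n\times K_1$, so
$|\tilde e|+|\tilde u|\le Ld$. Using
$\ip{v}{\eta}\le\ip{\tilde e}{\eta}-\psi$, we get
\[
 \frac{\mathrm d}{\mathrm dt}\,\tfrac12d^2\le Ld^2-k\psi.
\]
Hence $d\le Ld(0)$ on this interval, and
$\int_0^{t_1+1}k\psi\dd t\le Ld(0)^2$. So $V(t_2)\le Ld(0)^2$ for some
$t_2\in[t_1,t_1+1]$. Since $d^2\le LV$ on $\Tscr$, applying \eqref{eq:decay}
from $t_2$ proves \eqref{eq:exp}. The set $\Tscr$ contains a neighborhood of
the equilibrium in $\R^n\times U$, so we also have local exponential
stability. (In \citet{LW}, a state $u_0\notin U$ is moved to $P_U(u_0)$ at
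unit speed. Near the equilibrium this takes a time at most $d(0)$, during
which $d\le Ld(0)$, so local stability holds with that convention too.)
Parts (a) and (b) are proved.

For (c), let $e^*=r-H(u^*)\in N_U(u^*)$. Monotonicity of the normal cone
gives
\[
 0\le\ip{\bar e-e^*}{\bar u_I-u^*}
 =-Q(\bar u,u^*)-\tau k\ip{\bar e-e^*}{\bar e}.
\]
If $\tau>0$, then $|\bar e|^2\le\ip{e^*}{\bar e}$, so $|\bar e|\le|e^*|$. If
$\tau=0$, then $Q(\bar u,u^*)=0$, and $\Re D>0$ on $K$ by
Proposition~\ref{prop:tau}(a). Lemma~\ref{lem:seg} then gives $\bar u=u^*$.
\qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:B}

We use Steps 1--4 of Appendix~\ref{app:A}, with a compact convex set
containing $U$ in the role of $K$. In all cases $r=H(\bar u)$ with
$\bar u=u_r\in U$. Thus $\psi=0$ and $|v|\le|e|\le L(|\eta|+|z|)$. For
solutions starting at rest, \eqref{eq:W} and \eqref{eq:rest} then give
\begin{equation}\label{eq:zsmall}
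 \sup|z|\le Lk\sup|\eta|,
\end{equation}
the suprema being taken over all times. We write $D=D(\bar u)$, and
$\Phi_\tau$ is as in \eqref{eq:Phi}.

\step{Step 1: Proof of (a).}
Suppose first that $D\xi=0$ for some $\bar u\in\Uscr$ and $\xi\ne0$. Let $U$
be a small ball around $\bar u$. Near the equilibrium, \eqref{eq:cl} is a
differential equation of class $C^1$, whose Jacobian annihilates
$(X'(\bar u)\xi,\xi)$. So the equilibrium is not exponentially stable.

Suppose next that $\ip{D\xi}{\xi}<0$. Then there are $\beta,\rho_0>0$ and a
closed convex cone $\mathcal C$, with $\xi$ in its interior, such that
$U=\bar u+(\mathcal C\cap\Ball_{\rho_0})$ lies in $\Uscr$ and
$Q(\bar u+\eta,\bar u)\le-2\beta|\eta|^2$ whenever $\bar u+\eta\in U$. While
$|\eta|<\rho_0$, both $\eta$ and $-\eta$ are tangent to $U$ at $u_I$, so
$\ip{q}{\eta}=0$. Moreover $e=H(\bar u)-H(u_I)+O(|z|+k|\eta|)$. With
\eqref{eq:W}, for any fixed $\tau$ and small $k$ we obtain
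\[
 \big(\tfrac12|\eta|^2-W\big)'
 \ge2\beta|\eta|^2+\frac{|z|^2}{k}-L|z||\eta|-Lk(|\eta|^2+|z|^2)
 \ge2\beta\big(\tfrac12|\eta|^2-W\big).
\]
By \eqref{eq:rest}, $\frac12|\eta|^2-W$ is initially positive for each
solution starting at rest with $u_0\ne\bar u$. Each of these reaches
$|\eta|=\rho_0$, so the equilibrium is unstable.

\step{Step 2: Proof of (b).}
Take a neutral motion $(\bar u,a,E,\zeta)$ in $K$, put
$U=K'\cap(\bar u+E)$, and let $k_j\to0$. If $a>0$, put $a_j=a$. If $a=0$,
choose $a_j\in(0,k_j]$ such that $\|D(u)-D\|\le k_j^2$ for
$|u-\bar u|\le2a_j$. Consider the solutions starting at rest from
$u_0=\bar u+a_j\zeta(0)$. For large $j$, \eqref{eq:step} and
\eqref{eq:zsmall} give $|\eta_j|\le2a_j$ and $|z_j|\le Lk_ja_j$.

While $u_{I,j}\in\inte K'$, we have $v_j=P_Ee_j$ and $\ip{q_j}{\eta_j}=0$,
and
\[
 \eta_j'=-P_E\big(H(\bar u+\eta_j)-H(\bar u)\big)+O(k_ja_j).
\]
The function $a_j\zeta$ satisfies the same relation, by Lemma~\ref{lem:seg}
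if $a>0$ and by the choice of $a_j$ if $a=0$. Fix $T>0$. Gronwall's
inequality shows that for large $j$, $u_{I,j}$ remains in $\inte K'$ on
$[0,T]$, and that
$|\eta_j-a_j\zeta|+|\tilde u_j-a_j\zeta|\le L_Tk_ja_j$ there.

It follows that $Q_j=o(k_ja_j^2)$, uniformly on $[0,T]$. Indeed, for $a>0$
the $C^1$ function $Q(\cdot,\bar u)$ vanishes together with its gradient at
the points $\bar u+a\zeta(s)$. For $a=0$, we have
$Q_j=\ip{(\Re D)\tilde u_j}{\tilde u_j}+O(k_j^2a_j^2)$ and
$(\Re D)\zeta=0$. Now \eqref{eq:energy} and Lemma~\ref{lem:limit}, in which
$h=D\zeta$, give
\[
 \int_0^T\Phi_\tau[\zeta]\dd s
 =\lim_{j\to\infty}\frac{|\eta_j(T)|^2-a_j^2}{2k_ja_j^2}
 \le\lim_{j\to\infty}\frac{(1+Lk_j)^2\ee^{-2ck_jT}-1}{2k_j}=L-cT,
\]
with the constants $L,c$ of \eqref{eq:step}. Thus
$\av\Phi_\tau[\zeta]\le-c$, and the lag of the motion is at most
$\tau-c/\max_{u\in K}\|D(u)\|^2$. This bound is the same for all neutral
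motions in $K$, so $\tau_*(K)<\tau$.

\step{Step 3: Proof of (c).}
There is a neutral motion in $K$ with $\dim E=2$ and lag larger than $\tau$.
For linear plants this follows from Proposition~\ref{prop:tau}(c). For
$p\le3$, a motion of positive lag is nonconstant, so $\dim E\ge2$, and
$E=\R^3$ would make $D$ skew-symmetric, hence singular. The function $\zeta$
goes around the unit circle of $E$, with some period $T$, and
$\av\Phi_\tau[\zeta]>0$.

\emph{The case $a=0$.} Let $U\subset\Uscr$ be a small disc in $\bar u+E$
with center $\bar u$. Near the equilibrium, \eqref{eq:cl} is a differential
equation of class $C^1$ on $\R^n\times(\bar u+E)$, with $\dot u_I=kP_Ee$.
The number $k\sigma$ is an eigenvalue of its linearization whenever the
operator
\[
 \sigma I+P_E\big(I+\tau k\mathcal P_{\bar u}(k\sigma)\big)^{-1}
 \mathcal P_{\bar u}(k\sigma)
 =\sigma I+P_E\big(D-k\sigma M(\bar u)-k\tau D^2\big)+O(k^2)
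\]
is singular on the complexification of $E$. Write $\zeta$ as the real part
of $\sqrt2\,\xi\ee^{i\omega s}$, with $|\xi|=1$ and $\omega\ne0$. At $k=0$
the determinant has the simple root $\sigma=i\omega$, with right and left
null vectors $\xi$ and $\xi^*$. This root continues as
\[
 \sigma=i\omega+k\,\xi^*\big(i\omega M(\bar u)+\tau D^2\big)\xi+O(k^2).
\]
Since $D^\top\xi=-D\xi$, we have $\xi^*D^2\xi=-|D\xi|^2$. So the real part
of the coefficient of $k$ is $\av\Phi_\tau[\zeta]>0$, and the equilibrium is
unstable for small $k$.

\emph{The case $a>0$.} Let $U=\bar u+(E\cap\Ball_a)\subset K$. By
Lemma~\ref{lem:seg}, $Q(\cdot,\bar u)$ and its gradient vanish on $U$, and
$H(\bar u+\eta)=r+D\eta$ there. By continuity of $M$, we can choose
$b\in(0,a)$ such that the neutral motion $(\bar u,b,E,\zeta)$ also has lag
larger than $\tau$. Start at rest from a point with $|u_0-\bar u|=a$. By
\eqref{eq:zsmall}, $|z|\le Lk$, and $u$ is within $Lk$ of $U$. Thus $F=O(1)$
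and $Q=o(k)$, uniformly in time. While $|\eta|<a$, we have $\ip{q}{\eta}=0$
and therefore
\[
 \tfrac12(|\eta|^2)'=kF+o(k)=O(k),\qquad \eta'=-P_ED\eta+O(k).
\]
Suppose that for a sequence $k_j\to0$ the solutions reach $|\eta_j|=b$, for
the first time at $s_j$. For large $j$ we then have $s_j>T$ and
$b\le|\eta_j|\le b+O(k_j)<a$ on $[s_j-T,s_j]$. Along a subsequence,
$\eta_j(s_j-T+\cdot)/b$ converges uniformly on $[0,T]$ to a time shift of
$\zeta$. Lemma~\ref{lem:limit}, with $a_j=b$, gives
\[
 0\ge\frac{|\eta_j(s_j)|^2-|\eta_j(s_j-T)|^2}{2k_jb^2}
 \longrightarrow\int_0^T\Big(\ip{M(\bar u+b\zeta)\zeta'}{\zeta}
 -\tau|D\zeta|^2\Big)\dd s>0,
\]
which is impossible. So for all small $k$ we have $|u_I(t)-\bar u|>b$ for
all $t\ge0$. \qed

\begin{thebibliography}{99}\small

\bibitem[Attouch and Maing\'e(2011)]{AM} H.~Attouch and P.-E.~Maing\'e.
``Asymptotic behavior of second-order dissipative evolution equations
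combining potential with non-potential effects,'' \emph{ESAIM: COCV},
vol.~17, pp.~836--857, 2011.

\bibitem[Brezis(1973)]{Brezis} H.~Brezis. \emph{Op\'erateurs maximaux
monotones et semi-groupes de contractions dans les espaces de Hilbert}.
North-Holland, 1973.

\bibitem[Centorrino et~al.(2026)]{Centorrino} V.~Centorrino, R.~Hoteit,
E.~C.~Balta and J.~Lygeros. ``SPPID: Saddle-point PID for constrained
optimization,'' arXiv:2609.31086, 2026.

\bibitem[Dafermos and Slemrod(1973)]{DS} C.~M.~Dafermos and M.~Slemrod.
``Asymptotic behavior of nonlinear contraction semigroups,'' \emph{J.
Functional Analysis}, vol.~13, pp.~97--106, 1973.

\bibitem[Davison(1976)]{Davison} E.~J.~Davison. ``Multivariable tuning
regulators: The feedforward and robust control of a general servomechanism
problem,'' \emph{IEEE TAC}, vol.~21, pp.~35--47, 1976.

\bibitem[Desoer and Lin(1985)]{Desoer} C.~Desoer and C.-A.~Lin. ``Tracking
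and disturbance rejection of MIMO nonlinear systems with PI controller,''
\emph{IEEE TAC}, vol.~30, pp.~861--867, 1985.

\bibitem[Hiriart-Urruty and Lemar\'echal(2001)]{HUL} J.-B.~Hiriart-Urruty
and C.~Lemar\'echal. \emph{Fundamentals of Convex Analysis}. Springer, 2001.

\bibitem[Khalil(2002)]{Khalil} H.~K.~Khalil. \emph{Nonlinear Systems}, 3rd
ed. Prentice-Hall, 2002.

\bibitem[Lorenzetti and Weiss(2022)]{LW} P.~Lorenzetti and G.~Weiss. ``PI
control of stable nonlinear plants using projected dynamical systems,''
\emph{Automatica}, 2022. Statements are numbered as in arXiv:2207.08771.

\bibitem[Lovelett et~al.(2022)]{Lovelett} R.~J.~Lovelett, Y.~M.~Psarellis,
I.~G.~Kevrekidis and M.~Morari. ``A note on the control of processes
exhibiting input multiplicity,'' arXiv:2210.01965, 2022.

\bibitem[Morari(1985)]{Morari} M.~Morari. ``Robust stability of systems with
integral control,'' \emph{IEEE TAC}, vol.~30, pp.~574--577, 1985.

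\bibitem[Simpson-Porco(2021a)]{SPa} J.~W.~Simpson-Porco. ``Analysis and
synthesis of low-gain integral controllers for nonlinear systems,''
\emph{IEEE TAC}, vol.~66, pp.~4148--4159, 2021.

\bibitem[Simpson-Porco(2021b)]{SPb} J.~W.~Simpson-Porco. ``Low-gain
stability of projected integral control for input-constrained discrete-time
nonlinear systems,'' \emph{IEEE Control Systems Letters}, vol.~6,
pp.~788--793, 2021.

\bibitem[Vanspranghe et~al.(2025)]{Vanspranghe} N.~Vanspranghe,
P.~Lorenzetti, L.~Paunonen and G.~Weiss. ``Projected integral control of
impedance passive nonlinear systems,'' arXiv:2506.14267, 2025.

\end{thebibliography}
\end{document}
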